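# Optimal Deterministic Conversion from Online to Non-i.i.d. Batch Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper determines how accurately a black-box online algorithm can be made to fit an arbitrary set of $n$ samples. Suppose that a hypothesis mis-predicts $k$ samples, and that the online algorithm makes at most $M$ mistakes on any ordering of the others. Tao and Lu (KDD 2020) find a hypothesis with at most $(M+1)(k+1)$ errors in deterministic polynomial time. For any budget $Q$, we find one with at most $k/(1-Q^{-1/M})+M$ errors, deterministically and in time polynomial in $Q$ and $n$. The polynomial-time competitive ratio thus drops from $O(M)$ to $O(1+M/\log n)$, apart from an unavoidable additive term. If a factor $1+\varepsilon$ in the ratio is allowed, the time is linear in $Q$. Such guarantees were previously within reach of randomized conversions only. We also prove that the trade-off is optimal for black-box conversions, randomized or not.

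**Keywords:** Online-to-Batch Conversion; Classification; Derandomization

## 1 INTRODUCTION

An online algorithm learns from a stream of samples, and its mistake bound holds however the stream is ordered. A batch algorithm receives all its samples together and must produce one good hypothesis. Since mistake bounds need no independence assumption, online algorithms are a natural tool for batch learning from correlated samples.

Tao and Lu [13] formalized this idea as minimizing the empirical error on a given sample set $S$ of size $n$, with the online algorithm as a black box. Their main result (Theorem 3 of [13]) is a deterministic polynomial-time conversion with empirical error at most

$$\min_{h\in\mathbb H}\Big(\hat{\mathrm{err}}_S(h)+\frac1n\Big)(2M_h+1).\tag{1}$$

Here $M_h$ is the largest number of mistakes the online algorithm makes on an ordering of the samples that $h$ predicts correctly. They also note that the constant 2 can be lowered to 1.

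Randomization does better. Diakonikolas, Kane, and Manurangsi [7] feed the online algorithm random mis-predicted samples, and restart until some run avoids all the noisy ones. This process is hard to derandomize. There are exponentially many candidates for the set of noisy samples, and the options at each step depend arbitrarily on all earlier choices.

We give a deterministic conversion with the best possible trade-off between accuracy and work. For an integer budget $Q\ge2$, define

$$\alpha_Q(M)=\frac1{1-Q^{-1/M}}\quad(M\ge1),\qquad \alpha_Q(0)=1.$$

Since $u/(1+u)\le 1-e^{-u}\le u$ for $u>0$, we have

$$\frac M{\ln Q}\le\alpha_Q(M)\le1+\frac M{\ln Q}.\tag{2}$$

Our main result (Theorem 2) replaces (1) by

$$\min_{h\in\mathbb H}\Big(\alpha_Q(M_h)\cdot\hat{\mathrm{err}}_S(h)+\frac{M_h}n\Big)\tag{3}$$

in deterministic time polynomial in $Q$ and $n$. For any constant $b>0$, the multiplier $M_h+1$ therefore becomes $1+M_h/(b\ln n)$ in polynomial time. If the multiplier may grow by a constant factor $1+\varepsilon$, the time is only $Q$ times a fixed polynomial in $n$.

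Conversely, no conversion making $o(Q)$ calls to the black box can guarantee a ratio below $\alpha_Q(M)$ (Theorem 3). A similar bound holds for prediction error, even if the output may be an arbitrary function such as a majority vote (Theorem 4).

Section 2 formalizes the problem, and Section 3 reviews earlier work. Section 4 analyzes the known randomized method as a baseline. Sections 5 and 6 develop the deterministic conversion. Section 7 proves the lower bounds, and Section 8 concludes.

## 2 PROBLEM FORMALIZATION

### 2.1 The black-box model

Let $\mathcal X$ be an instance space, $\mathcal Y$ a finite label space, and $\mathbb H$ a set of hypotheses $h:\mathcal X\to\mathcal Y$. The input $S$ consists of $n$ instance-label pairs, called samples. Equal pairs at different positions count as different samples. The empirical error $\hat{\mathrm{err}}_S(h)$ is the fraction of $S$ that $h$ mis-predicts. Nothing is assumed about how $S$ was generated. We write $[t]=\{1,\dots,t\}$.

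We are given a deterministic online algorithm $\mathscr A$, which holds a hypothesis in $\mathbb H$ at all times. For a sequence $\Sigma$ of pairs, let $h_\Sigma$ be its hypothesis after being initialized and fed $\Sigma$. Obtaining $h_\Sigma$ for one sequence is a *call*. Our algorithms make calls only on sequences of at most $n$ samples. Let $T\ge1$ bound the time for an initialization, an update, or a prediction on such sequences.

**Definition 1** ([13])**.** *For $G\subseteq S$, the **worst-permutation mistake bound** $M(G)$ is the maximum number of mistakes of $\mathscr A$ over all orderings of $G$.*

Thus $M_h=M(G)$ when $G$ is the set of samples that $h$ predicts correctly.

**Problem 1.** *Without knowing $G$ or $M(G)$, use calls to $\mathscr A$ to find a hypothesis with few errors whenever some $G\subseteq S$ has both $|S\setminus G|$ and $M(G)$ small.*

**Remark 1 (the additive term).** An additive $M(G)$ errors is unavoidable if the output is a hypothesis of $\mathscr A$. An algorithm that forever holds one hypothesis with $M$ errors has $M(S)=M$ and offers nothing better.

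**Remark 2 (generalization).** Our algorithms return a single hypothesis in $\mathbb H$. As in [13], any uniform generalization theorem for $\mathbb H$ under dependent sampling applies to their output.

### 2.2 Traces

Let $E(\Sigma)$ be the set of samples that $h_\Sigma$ mis-predicts and that do not occur in $\Sigma$. A *trace* is a sequence in which each sample belongs to $E(\Sigma')$, where $\Sigma'$ is the prefix preceding it.

**Lemma 1.** *(i) For any sequence $\Sigma$ of samples, $h_\Sigma$ has at most $|E(\Sigma)|+|\Sigma|$ errors on $S$. (ii) A trace contained in $G$ has length at most $M(G)$.*

*Proof.* Part (i) is immediate. For (ii), the samples of a trace are distinct and each causes a mistake. Extend the trace to an ordering of $G$. □

## 3 RELATED WORK

**Conversions that tolerate noise.** The closest deterministic result is (1). The closest randomized result is the reduction in Section 2 of [7]. It turns an online halfspace learner with mistake bound $M$ into a $(1+\delta)$-approximation of the optimal empirical margin error, in time $(2/\delta)^{O(M)}$ times a polynomial. Section 4 uses that algorithm, and we claim no novelty for it. Gaining a logarithmic factor by restarting on random samples goes back to Kearns and Li [9].

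**Algorithms for specific problems.** For $n$ linear equations in $d$ variables over $\mathbb F_2$, Berman and Karpinski [3] approximate the minimum number of violated equations within $O(d/\log n)$ by random sampling. Alon, Panigrahy, and Yekhanin [1] reach this ratio deterministically in time $n^{O(\log^*n)}$, using the linear structure. For halfspaces with a margin, specialized algorithms achieve large ratios faster than our black-box lower bound allows [6]. Our optimality claims concern generic conversions only.

**Tools.** We use conditional expectations [8], pairwise independent sampling [5], multiplicative weights [10], and greedy set covering [11]. Running copies of an online algorithm indexed by subsets of its possible updates is an established device [2, 4]. The use of constant-size covers inside a branching algorithm, at an arbitrarily small loss in the exponent, follows Moser and Scheder [12]. What is new, to our knowledge, is the shifting construction of Section 5, which makes these tools work against an arbitrary black box.

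## 4 A RANDOMIZED SOLUTION

The following is the method of [7], with repeated samples excluded.

> **Algorithm I**
> 1. **repeat** $tQ$ times:
> 2. &emsp; start from the empty trace $\Sigma$
> 3. &emsp; **while** $E(\Sigma)\ne\emptyset$, append a uniformly random sample of $E(\Sigma)$
> 4. **return** the hypothesis with the fewest errors among all those seen

**Theorem 1** (essentially [7])**.** *Let $G\subseteq S$, $k=|S\setminus G|$, and $M=M(G)$. With probability at least $1-e^{-t}$, the output of Algorithm I has at most $\alpha_Q(M)k+M$ errors.*

*Proof.* Put $\alpha=\alpha_Q(M)$. Call a trace *good* if $|\Sigma|\le M$ and $|E(\Sigma)|\le\alpha k$. By Lemma 1(i), it suffices to visit a good trace. A trace in $G$ of length $M$ is good, because Lemma 1(ii) forces $E(\Sigma)\subseteq S\setminus G$. This settles $M=0$.

From a trace in $G$ that is not good, the next sample lies in $G$ with probability at least $1-1/\alpha$. Each repetition therefore succeeds with probability at least $(1-1/\alpha)^M=1/Q$. □

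## 5 A SHIFTING TECHNIQUE

Randomness serves two purposes in Algorithm I: it selects samples on which $\mathscr A$ errs, and it avoids $S\setminus G$. We separate them by arranging the samples in a table with adjustable cyclic shifts. Whatever the shifts are, a typical row meets $S\setminus G$ rarely. We can then choose the shifts solely to produce mistakes, which we can observe.

### 5.1 Reduction to a list of paths

Fix integers $1\le k<K\le n$ and $1\le M\le n$. For every sequence $\Sigma$ of samples, define a set $F(\Sigma)$ of exactly $K$ samples:

- if $|\Sigma|\le M$ and $|E(\Sigma)|\ge K$, take the first $K$ samples of $E(\Sigma)$;
- otherwise, take the first $K$ samples of $S$.

A *path* is a sequence in which each sample belongs to $F(\Sigma')$, where $\Sigma'$ is the prefix preceding it. Paths may repeat samples.

**Definition 2.** *A **$(k,K,M)$-list** is a list of paths such that, for every $B\subseteq S$ of size $k$, some path in the list is longer than $M$ and contains no sample of $B$.*

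**Lemma 2.** *Suppose that $|S\setminus G|=k$ and $M(G)=M$. In any $(k,K,M)$-list, some path has a prefix $\Sigma$ of length at most $M$ for which $h_\Sigma$ has at most $K-1+M$ errors.*

*Proof.* Take a path that is longer than $M$ and avoids $S\setminus G$. If all its prefixes of length at most $M$ had $|E(\Sigma)|\ge K$, its first $M+1$ samples would form a trace in $G$. This contradicts Lemma 1(ii). So some such prefix has $|E(\Sigma)|\le K-1$, and Lemma 1(i) applies. □

### 5.2 One round

Paths are extended in *rounds*. The parameters of a round are a prime $P\ge n$ and positive integers $w,\lambda,\ell,m,a$. Add $P-n$ dummy samples, which belong to no $F(\Sigma)$ and no $B$, and identify the resulting set with $\mathbb Z_P$. Define

$$\beta=K/P,\qquad p=\Pr[\mathrm{Bin}(\lambda,\beta)\ge\ell],\qquad q=\lambda k/P.$$

A round is specified by *shifts* $\sigma_{j,i}\in\mathbb Z_P$ for $j\in[w]$ and $i\in[\lambda]$. A *row* is a pair $(r,r')\in\mathbb Z_P^2$. Each row has $w$ *blocks*, and its $j$-th block is the sequence

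$$(r+jr'+\sigma_{j,1},\ \dots,\ r+jr'+\sigma_{j,\lambda}).$$

To *scan* a block from a path, read its entries in order. Append an entry whenever it lies in $F(\Sigma)$ for the current path $\Sigma$. The block is *productive* if at least $\ell$ entries are appended. After the scan we may *keep* the block, retaining the extended path, or *discard* it, returning to the path held before the scan.

A *strategy* is a set $A\subseteq[m]$ with $|A|\le a$. Given a row and a starting path, it scans all $w$ blocks in order. It keeps its $i$-th productive block if $i\in A$, and discards every other block. It *starves* if it meets fewer than $m$ productive blocks. Different strategies may find different blocks productive.

A *node* consists of a row, a path, and a positive integer weight. It *fails* if some strategy starves on its row and path. Let $N$ be the number of strategies, and put

$$\varphi=N\cdot\Pr[\mathrm{Bin}(w,p)<m].$$

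**Lemma 3.** *Given nodes of total weight $W$, we can deterministically choose shifts under which the failing nodes have total weight at most $\varphi W$. The time per node is $NT$ times a fixed polynomial in $P$, $w$, $\lambda$, $\log W$, and the path length.*

*Proof.* First let the shifts be independent and uniform, revealed in scanning order. Fix a node and a strategy. The path held just before an entry is read is determined by the earlier shifts. Given those shifts, the entry is uniform in $\mathbb Z_P$, so it is appended with probability exactly $\beta$. The $w\lambda$ indicators of appending are therefore independent Bernoulli variables with mean $\beta$. The number of productive blocks has distribution $\mathrm{Bin}(w,p)$.

Let $\Phi$ be the sum, over the nodes, of the weight times the number of starving strategies. Then $\mathbf E[\Phi]=\varphi W$.

After an initial segment of the shifts has been fixed, the remaining indicators of each node and strategy are still independent with mean $\beta$. The conditional probability of starving thus depends only on three numbers: the current position, the number of completed productive blocks, and the number of entries appended in the current block. Simulation gives these numbers. Dynamic programming then gives the probability exactly, as a fraction with denominator $P^{w\lambda}$.

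We can therefore compute every conditional expectation of $\Phi$ that we need. Fix the shifts one at a time, trying all $P$ values and taking one that minimizes the conditional expectation. At the end $\Phi\le\varphi W$, and every failing node contributes at least its weight to $\Phi$. □

Next we show that a node that does not fail has many ways to avoid any small set of blocks.

**Lemma 4.** *Let $0\le s\le m-a$ be an integer, and consider a node that does not fail. For every $Z\subseteq[w]$ with $|Z|\le s$, at least $\binom{m-s}a$ strategies of size $a$ keep no block in $Z$. Each of them extends the path by at least $a\ell$ samples.*

*Proof.* For each $C\subseteq[m-s]$ of size $a$, consider the following procedure. It scans all blocks, keeps the $i$-th productive block *outside $Z$* if $i\in C$, and discards every other block.

Rank all the productive blocks that this procedure meets, including those in $Z$. Let $A$ be the set of ranks at most $m$ of the blocks it keeps. Then $A$ is a strategy. It behaves like the procedure through the $m$-th productive block, or to the end if there is no such block. As $A$ does not starve, that block exists.

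At least $m-s$ of the first $m$ productive blocks lie outside $Z$, so the procedure keeps all its $a$ blocks among them. Hence $|A|=a$ and the two executions coincide. In particular, $A$ keeps no block in $Z$.

The execution of $A$, together with $Z$, determines $C$. The map $C\mapsto A$ is thus injective. Finally, every kept block adds at least $\ell$ samples. □

Given $B$, call a block *dirty* if one of its entries lies in $B$.

**Lemma 5.** *Fix any shifts and any $B\subseteq S$ of size $k$. In a uniformly random row, each block is dirty with probability at most $q$. If $w\le P$, these $w$ events are pairwise independent.*

*Proof.* Each entry is uniform in $\mathbb Z_P$, so a union bound gives the first claim. Block $j$ is a function of $r+jr'$, and these values are pairwise independent when $w\le P$. □

## 6 REACHING THE OPTIMAL COMPETITIVE RATIO

Following all strategies for one long round is affordable when $K$ is close to $k$, as we show in Section 6.3. In general we use many rounds, each with a constant number of blocks, and retain only a few strategies in each.

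### 6.1 Choosing the parameters

Fix a rational $\varepsilon\in(0,1]$. Throughout Sections 6.1 and 6.2, assume that

$$z=(1+\varepsilon)k/K<1.$$

Put $\xi=\varepsilon/10$, $c=\xi^5$, $\gamma=c^2/6$, and $\nu=c/8$. For an integer $a$, let $w=a^2$ and $\Delta=\lfloor e^{2\gamma^2w}/w^a\rfloor$. Choose $a$ so large that

$$a+1\le\gamma w,\qquad 4\gamma^2\nu w\ge3,\qquad (3w)^{1/a}\le1+\frac c4,\qquad \Delta^\nu\ge12w\Big(\frac2c\Big)^a.\tag{4}$$

The last condition can be met because $\ln\Delta$ grows quadratically in $a$. The numbers $\xi,c,\gamma,\nu,a,w,\Delta$ depend only on $\varepsilon$. Let $P$ be the smallest prime that is at least $\max\{w,n/\xi\}$. Then $P=O_\varepsilon(n)$ and $\beta\le\xi$.

**Lemma 6.** *We can compute positive integers $\ell\le\lambda\le P$ such that, with $\tau=(1-z)^\ell$,*

$$p\ge c\qquad\text{and}\qquad 1-q/p\ge\tau+c.$$

*Proof.* Write $\mu=\lambda\beta$, so that $q=\mu z/(1+10\xi)$. Recall that $\xi\le1/10$.

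*Case 1: $z\ge\xi^4$.* Take $\ell=1$ and $\lambda=\lceil\xi/\beta\rceil$. Then $\xi\le\mu\le2\xi$, and

$$p\ge1-e^{-\mu}\ge\mu-\mu^2/2\ge(1-\xi)\mu\ge c.$$

Since $(1+10\xi)(1-\xi)^2\ge1$, we get $q/p\le(1-\xi)z$. Thus $1-q/p\ge\tau+\xi z\ge\tau+c$.

*Case 2: $z<\xi^4$.* Take $\ell=\lceil\xi/z\rceil\ge\xi^{-3}$ and $\lambda=\lceil(1+2\xi)\ell/\beta\rceil$. Then $t=\ell z$ lies in $[\xi,2\xi]$, and $(1+2\xi)\ell\le\mu\le(1+3\xi)\ell$. Chebyshev's inequality gives $1-p\le\mu/(2\xi\ell)^2\le\xi$, so $p\ge c$. Moreover,

$$\frac qp\le\frac{(1+3\xi)\,t}{(1+10\xi)(1-\xi)}\le(1-2\xi)t,\qquad \tau\le e^{-t}\le1-t+\frac{t^2}2\le1-(1-\xi)t.$$

Thus $1-q/p\ge\tau+\xi t\ge\tau+c$.

In both cases, $p>0$ implies $\ell\le\lambda$, and $q<1$ implies $\lambda\le P$. □

Now set

$$m=\lfloor(p-\gamma)w\rfloor,\qquad s=\lfloor(q+\gamma)w\rfloor,\qquad \theta=\tau+c/2,\qquad D=3w\theta^{-a}.$$

Note that $c/2\le\theta\le1$. By (4), Lemma 6, and $3\gamma\le pc/2$,

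$$m-s-a\ge(p-q-3\gamma)w\ge\theta pw>0.$$

As $m\le pw$, it follows that

$$\binom{m-s}a\Big/\binom ma\ \ge\ \Big(\frac{m-s-a}m\Big)^a\ \ge\ \theta^a.\tag{5}$$

Also $N\le(m+1)^a\le w^a$, so Hoeffding's inequality gives

$$\varphi\le w^ae^{-2\gamma^2w}\le1/\Delta.\tag{6}$$

### 6.2 A weak algorithm

This algorithm is weak in that it must be told $k$, $K$, and $M$.

Consider a node that does not fail. A *cover* for it is a family of strategies of size $a$ such that, for each $Z\subseteq[w]$ with $|Z|\le s$, some member keeps no block in $Z$. We build a cover greedily. By Lemma 4, (5), and averaging, some strategy always handles at least a $\theta^a$ fraction of the remaining sets $Z$. After $\lceil w\theta^{-a}\rceil\le D-1$ choices, at most $2^we^{-w}<1$ sets remain. Once the strategies have been simulated, this takes time depending only on $\varepsilon$.

> **Algorithm II-weak**
> 1. for each row, create a node with the empty path and weight 1
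> 2. **repeat** $R=\lfloor M/((1-2\nu)a\ell)\rfloor+1$ times:
> 3. &emsp; choose shifts for the current nodes by Lemma 3
> 4. &emsp; **for** each node present at the start of this round:
> 5. &emsp;&emsp; **if** it fails, multiply its weight by $\Delta$
> 6. &emsp;&emsp; **else**, for each strategy in its greedy cover, create a node with the same row and weight, holding the path produced by that strategy
> 7. **return** the paths of all nodes

Nodes are never deleted.

**Lemma 7.** *Algorithm II-weak returns a $(k,K,M)$-list in time $O_\varepsilon\big((1-z)^{-M}n^{O(1)}T\big)$, where the exponent of $n$ is an absolute constant.*

*Proof.* Fix $B\subseteq S$ of size $k$. We find a row with few failures and few dirty blocks, and then follow a path in that row.

*Few failures.* Suppose a round starts with total weight $W$. At its end, the non-failing nodes and their offspring weigh at most $DW$. By (6), the failing nodes weigh at most $\Delta\varphi W\le W$. The final total weight is therefore at most $P^2(D+1)^R$.

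Since $\theta\ge c/2$, (4) gives $\Delta^\nu\ge3(D+1)$. Hence at most $P^23^{-R}\le P^2/3$ rows contain a final node of weight at least $\Delta^{\nu R}$.

*Few dirty blocks.* The algorithm is deterministic, so its shifts are fixed numbers. Choose a row uniformly at random, and call a round *noisy* if the row has more than $s$ dirty blocks in it. By Lemma 5, the number of dirty blocks in a round has mean at most $qw$ and variance at most $w/4$. By Chebyshev's inequality and (4), each round is noisy with probability at most $1/(4\gamma^2w)\le\nu/3$. By Markov's inequality, at most a third of the rows have $\nu R$ or more noisy rounds.

*A long path avoiding $B$.* Take a row in neither exceptional class, and start at its initial node. Suppose a round is not noisy and the current node does not fail. Its cover then contains a strategy that keeps no dirty block, and we move to the node created by that strategy. In every other round we stay at the current node.

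The path held never meets $B$. Each failure along the way multiplies the current weight by $\Delta$, so there are fewer than $\nu R$ failures. There are also fewer than $\nu R$ noisy rounds. We thus move at least $(1-2\nu)R$ times, and the final path has length at least $(1-2\nu)Ra\ell>M$.

*Time.* There are at most $P^2D^R$ nodes. The weighted AM–GM inequality gives $\tau^{1-2\nu}\le(1-2\nu)\tau+2\nu\le\tau+c/4$. By (4) and $\tau\le1$,

$$(3w)^{1/a}\,\tau^{1-2\nu}\le\tau^{1-2\nu}+c/4\le\theta.$$

This says that $D\le\tau^{-(1-2\nu)a}$. Consequently,

$$D^R\le D\,\tau^{-M/\ell}=D\,(1-z)^{-M}.$$

The quantities $D,N,w$ are $O_\varepsilon(1)$. The quantities $P,\lambda,R$ and the logarithm of the total weight are $O_\varepsilon(n)$. Paths have length at most $Rw\lambda$. The time bound now follows from Lemma 3. □

### 6.3 Ratios close to 1

Lemma 7 needs $K/k$ to be bounded away from 1. The next lemma has no such restriction, and uses its own choice of round parameters.

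**Lemma 8.** *Let $g=1-k/K$. A $(k,K,M)$-list can be computed deterministically in time $(2/g)^{O(M)}n^{O(1)}T$.*

*Proof.* Let $P$ be the smallest prime that is at least $n$, and take $\ell=\lambda=1$. Then $p=K/P$ and $q=(1-g)p$. Set

$$a=M+1,\quad w=\Big\lceil\frac{1000a}{g^3p}\Big\rceil,\quad \mu=pw,\quad m=\Big\lfloor\Big(1-\frac g3\Big)\mu\Big\rfloor,\quad s=\Big\lfloor\Big(1-\frac{2g}3\Big)\mu\Big\rfloor.$$

Create one node per row, with the empty path and weight 1. Choose shifts by Lemma 3, and output the paths produced by all strategies in all rows.

We have $1000/g^3\le\mu/a\le2000/g^3$. Hence $m-s\ge g\mu/3-1\ge a$ and $N\le(em/a)^a\le(6000/g^3)^a$. The Chernoff bound gives

$$\varphi\le Ne^{-g^2\mu/18}\le\big(6000\,g^{-3}e^{-55/g}\big)^a<g/3,$$

where the last step uses $g^{-4}\le e^{4/g}$. So the fraction of failing rows is less than $g/3$.

Fix $B$ of size $k$. By the first claim of Lemma 5 and Markov's inequality, the fraction of rows with more than $s$ dirty blocks is at most $(1-g)/(1-2g/3)\le1-g/3$. Some row therefore has at most $s$ dirty blocks and does not fail. By Lemma 4, it yields a path of length at least $M+1$ that avoids $B$.

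Finally, $1/g\le n$ and $1/p\le P$, so $w$ is polynomial in $n$. The time bound follows from Lemma 3 and the bound on $N$. □

### 6.4 Making the algorithm strong

We now try all values of $k$ and $M$. The inputs are an integer $Q\ge2$ and a fixed rational $\varepsilon\in[0,1]$.

> **Algorithm II**
> 1. extend the empty trace until $E(\Sigma)=\emptyset$, always appending the first sample of $E(\Sigma)$; record every hypothesis seen, including the initial one
> 2. **for** all $k,M\in[n]$ such that $K=\lfloor(1+\varepsilon)\alpha_Q(M)k\rfloor+1$ is at most $n$:
> 3. &emsp; **if** $\varepsilon>0$, build a $(k,K,M)$-list by Lemma 7
> 4. &emsp; **else if** $Q\le2^M$, build it by Lemma 7 with $1/2$ in place of $\varepsilon$
> 5. &emsp; **else** build it by Lemma 8
> 6. &emsp; record $h_\Sigma$ for every prefix $\Sigma$ of a listed path with $|\Sigma|\le M$
> 7. **return** the recorded hypothesis with the fewest errors

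**Theorem 2.** *Algorithm II is deterministic and returns a hypothesis in $\mathbb H$ with empirical error at most*

$$\min_{G\subseteq S}\ \frac{(1+\varepsilon)\,\alpha_Q(M(G))\,|S\setminus G|+M(G)}n.$$

*For $\varepsilon=0$, its running time is $(Qn)^{O(1)}T$. For $\varepsilon>0$, its running time is $O_\varepsilon(Q\,n^{O(1)}T)$. All exponents are absolute constants.*

*Proof.* We first check that the lemmas apply within the stated time. Put $u=Q^{-1/M}$, so that $1/\alpha_Q(M)=1-u$. The value $K$ is the least positive integer satisfying

$$(1+\varepsilon)k/K<1-u.$$

In particular $K>k$. For integers $K>(1+\varepsilon)k$, the condition is equivalent to $Q(1-(1+\varepsilon)k/K)^M>1$, which can be tested in rational arithmetic.

- At Line 3, $z<1-u$, so $(1-z)^{-M}<Q$.
- At Line 4, $u\ge1/2$, so $z=\frac32k/K<(1+u)(1-u)=1-u^2$. Hence $(1-z)^{-M}<Q^2$.
- At Line 5, $u<1/2$ and $g>u$, so $(2/g)^M<u^{-2M}=Q^2$.

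There are at most $n^2$ pairs $(k,M)$, which proves the time bounds.

Now fix $G$, and let $k=|S\setminus G|$ and $M=M(G)$. If $k=0$, the last hypothesis of Line 1 has at most $M$ errors by Lemma 1. If $M=0$, the initial hypothesis is correct on $G$ and has at most $k$ errors.

Otherwise, consider the value $K$ belonging to $(k,M)$. If $K>n$, every hypothesis has at most $K-1$ errors. If $K\le n$, Lemma 2 gives a recorded hypothesis with at most $K-1+M$ errors. The theorem follows because $K-1\le(1+\varepsilon)\alpha_Q(M)k$. □

Taking $\varepsilon=0$ and letting $G$ be the set of samples predicted correctly by $h$ gives (3). With $Q=\lceil n^b\rceil$ and (2), we obtain:

**Corollary 1.** *For every constant $b>0$ and all $n\ge2$, a deterministic conversion running in time $n^{O(1)}T$ achieves empirical error at most*

$$\min_{h\in\mathbb H}\ \Big(1+\frac{M_h}{b\ln n}\Big)\hat{\mathrm{err}}_S(h)+\frac{M_h}n.$$

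**Remark 1 (constant ratios).** If $M_h=O(\log n)$, any constant multiplier above 1 is achievable in polynomial time. The multiplier in (1) grows linearly with $M_h$.

**Remark 2 (repeated samples).** Suppose $\mathscr A$ makes at most $M\le n$ mistakes on every sequence over $G$, even with repetitions. Let $E(\Sigma)$ then contain all mis-predicted samples, and stop Line 1 after at most $n$ steps. Lemma 1(ii) holds with this $M$, and Lemma 1(i) loses the term $|\Sigma|$. The same proof gives at most $\alpha_Q(M)|S\setminus G|$ errors for $\varepsilon=0$. With $Q=\lceil(1+1/\delta)^M\rceil$, this is a deterministic counterpart of the $(1+\delta)$-approximation of [7].

## 7 LOWER BOUNDS

In this section a conversion may be randomized, may use unlimited time, and may make calls on arbitrary sequences of pairs. Its only access to $\mathscr A$ is through calls. We write $\alpha=\alpha_Q(M)$ with $M\ge1$, and let $\delta\in(0,1)$.

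### 7.1 Empirical error

We first consider conversions that return a hypothesis obtained from a call, as do all those in [7], [13], and this paper. Some restriction on the output is necessary, since a lookup table minimizes the empirical error without any calls.

**Theorem 3.** *Let $k\ge1$ and $L=\lfloor\alpha k\rfloor$ satisfy $k+M\le L\le n$. For any such conversion making at most $\delta Q$ calls, there exist a set of $n$ samples, an online algorithm, and a hypothesis $h$ with $k$ errors and $M_h=M$, on which the output has $L$ errors with probability at least $1-\delta$.*

*Proof.* Let $S=\{(x,1):x\in[n]\}$. For $B\subseteq[n]$, let $f_B$ equal $-1$ on $B$ and $1$ elsewhere. Choose $B\subseteq[L]$ of size $k$ uniformly at random.

The online algorithm starts with $f_{[L]}$. It records the first $M$ distinct instances of $[L]$ that it receives with label 1. If none of them lies in $B$, it switches permanently to $h=f_B$. Otherwise it never switches. On any ordering of the samples outside $B$, it makes exactly $M$ mistakes.

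Fix the conversion's random bits, and consider the execution in which every call returns $f_{[L]}$. This execution does not depend on $B$. The true answer to one of its calls differs only if $B$ avoids a particular $M$-subset of $[L]$. That has probability

$$\binom{L-k}M\Big/\binom LM\le\Big(1-\frac kL\Big)^M\le\Big(1-\frac1\alpha\Big)^M=\frac1Q.$$

By a union bound, the conversion sees only $f_{[L]}$ with probability at least $1-\delta$. Averaging over the random bits yields a fixed $B$ for which this holds. □

Since $k$ can be arbitrarily large, no additive term depending only on $M$ and $Q$ permits a smaller multiplier. Taking $k=M=\lfloor\sqrt n\rfloor$ and using (2), polynomially many calls force a ratio of $\Omega(M/\log n)$. Corollary 1 is therefore tight.

### 7.2 Prediction error

The next theorem allows any output, and measures the prediction error $\mathrm{err}(h)=\Pr_{(x,y)\sim\mathcal D}[h(x)\ne y]$. It holds even for i.i.d. samples.

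**Theorem 4.** *Suppose that $1/\alpha\le1-1/|\mathcal Y|$, and let $\mathcal X$ be finite with $|\mathcal X|\ge2n^2/\delta$. Consider a conversion that draws $n$ i.i.d. samples, makes at most $\delta Q$ calls, and outputs a function $\hat h:\mathcal X\to\mathcal Y$. There exist a distribution $\mathcal D$, a hypothesis $f$, and an online algorithm making at most $M$ mistakes on every sequence labeled by $f$, such that*

$$\mathrm{err}(f)=\frac1\alpha\qquad\text{and}\qquad\mathbf E[\mathrm{err}(\hat h)]\ge1-\frac1{|\mathcal Y|}-2\delta.$$

*Proof.* Choose $f:\mathcal X\to\mathcal Y$ uniformly at random. Under $\mathcal D$, the instance $x$ is uniform. Its label is $f(x)$ with probability $1-1/\alpha$, and is otherwise uniform among the other labels.

Let $\mathscr A_0$ hold a lookup table, initially constant, and overwrite the relevant entry after each mistake. The algorithm $\mathscr A_f$ does the same, with one exception. If its first $M$ mistakes are on distinct instances whose labels all agree with $f$, it switches permanently to $f$. It makes at most $M$ mistakes on any sequence labeled by $f$.

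Run the conversion with $\mathscr A_0$, and call its output $\hat h_0$. This execution depends only on the samples and the random bits. The label of a fresh instance outside the sample set is uniform and independent of both. Thus

$$\mathbf E[\mathrm{err}(\hat h_0)]\ge1-1/|\mathcal Y|-n/|\mathcal X|.$$

The sampled instances are distinct except with probability at most $n^2/|\mathcal X|$. Condition on such a sample set and on the random bits. The values $f(x)$ are then independent. By the assumption on $\alpha$, each takes any given label with probability at most $1-1/\alpha$.

A call distinguishes $\mathscr A_f$ from $\mathscr A_0$ only if $M$ specified pairs with distinct instances all agree with $f$. This has probability at most $(1-1/\alpha)^M=1/Q$. Hence the output $\hat h$ under $\mathscr A_f$ differs from $\hat h_0$ with probability at most $\delta+n^2/|\mathcal X|$. The claimed bound thus holds on average over $f$, and so for some $f$. □

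The ratio forced by Theorem 4 approaches $\alpha$ for large label spaces, and $\alpha/2$ for binary labels.

## 8 CONCLUSIONS

The best competitive ratio obtainable from $Q$ calls to an online algorithm with mistake bound $M$ is governed by $1/(1-Q^{-1/M})$. A deterministic conversion attains this ratio with polynomial overhead. It comes within a factor $1+\varepsilon$ of the ratio in time linear in $Q$. Neither version needs to know the mistake bound or the optimal error. The results are theoretical: the constants depending on $\varepsilon$ are very large, and we have not optimized the polynomial in $n$. It remains open whether the exact ratio can be attained deterministically in time $Q\,n^{O(1)}T$.
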